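\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\Ec}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Testing Against Conditional Independence Over a Noisy Channel: The Exact Second-Order Term for Regular Unmatched Source-Channel Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed testing against conditional independence is studied for one observer that reaches the detector over a discrete memoryless channel. For every fixed type 1 error probability, the logarithm of the optimal type 2 error probability with $k$ samples is determined up to $o(\sqrt k)$. The assumptions are that the source and the channel have full support, the exponent is positive and below its centralized value, the optimal test channels use finitely many posteriors, and no non-trivial cross-ratio of these posteriors is a cross-ratio of the channel. The $\sqrt k$ term is given by a single-letter formula and is attained by digital transmission. When the optimizers are unique, it lies strictly below the natural Gaussian converse bound. The cross-ratio condition cannot be dropped. For a doubly symmetric binary source and a binary symmetric channel, the term is found at every bandwidth ratio below saturation, and it jumps at ratio one.
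\end{abstract}

\section{Introduction}

In many sensing systems, a decision has to be made from a limited number of samples, some of which arrive over a noisy link. The error exponent of such a hypothesis testing (HT) problem does not show how the performance depends on the tolerated false alarm probability or on the fluctuations of the channel noise. These effects first appear in the second-order term.

We consider \textit{testing against conditional independence (TACI)} in the model of Sreekumar and G\"und\"uz \cite{SG17}. An observer sees $U^k$ and uses a discrete memoryless channel (DMC) of capacity $C$ at most $\tau k$ times. The detector sees the channel output and $(V^k,Z^k)$, and tests whether $U$ and $V$ are independent given $Z$. The bounds of \cite[Th.~4]{SG17} on the type 2 error exponent (T2-EE) meet for a single observer \cite[Lemma~5]{SG17}: as the type 1 error probability vanishes, the optimal T2-EE is
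\begin{equation}
\theta=\max\{I(V;W|Z):\ I(U;W|Z)\le\tau C,\ (V,Z)-U-W\}. \label{theta}
\end{equation}
We sharpen this single-observer result. Under assumptions (A1)--(A3) of Section \ref{model}, which are those listed in the abstract, the least type 2 error probability at type 1 level $\epsilon\in(0,1)$ satisfies
\[
-\log\beta(k,\tau,\epsilon)=k\theta+\sqrt k\,\Psi^{-1}(1-\epsilon)+o(\sqrt k)
\]
for an explicit function $\Psi$.

For a noiseless link, the exponent was found by Ahlswede and Csisz\'ar \cite{AC} when $Z$ is absent, and by Rahman and Wagner \cite{RW} for TACI. Liu, van Handel and Verd\'u \cite{LHV} gave a converse with an $O(\sqrt k)$ remainder in the first case. Over a DMC, separate source and channel coding attains $\theta$ \cite{SW}. A strong converse without $Z$ is proved in \cite{SG20}, with a remainder of order $k^{3/4}\log k$. To our knowledge, the coefficient of $\sqrt k$ has not been determined for a noisy channel, even without $Z$.

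The closest second-order results concern source coding. The dispersion of joint source-channel coding (JSCC) of a directly observed source is given in \cite{WIK,KV}. For coding with side information over noiseless links, Li and Li \cite{LL} let the test channel depend on the source type, and Zhou \cite{Zhou} and Cao \cite{Cao} recently proved exact converses. We borrow the type-dependent test channel from \cite{LL}. The description of the optimizers by posteriors in Lemma \ref{dual} follows \cite{Zhou,Cao}. Inequality \eqref{pred}, and the principle that a converse must recover an allocation chosen from the source alone, appear in \cite{Cao}.

A noisy channel adds a difficulty. A joint source-channel code might benefit gradually from favorable noise, as uncoded transmission does for matched pairs \cite{GRV}. Kochman, Ordentlich and Polyanskiy \cite{KOP} ask, for lossy JSCC, whether the threshold behavior of digital codes is unavoidable. Our main step, Theorem \ref{rigid}, is a statement of this kind for TACI: under (A1)--(A3), \emph{every} sequence of deterministic encoders attaining $\theta$ behaves as a digital one. Its proof reveals coordinates in a random order, as in the correlation bounds of \cite{Mon,RT}.

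\textbf{Notations:} Alphabets are finite and logarithms are natural. For a sequence $U^k$, $U_{\A}$ is the subsequence indexed by $\A$, and $U_{\setminus i}$ omits $U_i$. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and the variance of a vector is the sum of the variances of its entries. $\Eb$ denotes expectation followed by averaging over the source index $i\le k$ or the channel index $j\le n$. We use $o_P$ and $O_P$ for orders in probability, and $\Phi$ for the standard normal distribution function. Probabilities are under $H_0$ unless stated otherwise. The Efron--Stein inequality \cite[Ch.~3]{BLM} states that a function $F$ of independent random variables (r.v.'s) satisfies $\Var F\le\sum_l\E\|F-F_l\|^2$ whenever each $F_l$ does not depend on the $l$-th r.v.

\section{System Model}\label{model}

The triples $(U_i,V_i,Z_i)$, $i\le k$, are independent and identically distributed (i.i.d.), with law $P_{UVZ}$ under $H_0$ and $P_{UZ}P_{V|Z}$ under $H_1$. We write $B=(V,Z)$. A possibly stochastic encoder maps $U^k$ to the input $X^n$ of a DMC with rows $r_x=P_{Y|X}(\cdot|x)$. Since extra outputs can be ignored, we take $n=\lfloor\tau k\rfloor$. The detector decides from $(Y^n,B^k)$. Let $\beta(k,\tau,\epsilon)$ be the infimum of the type 2 error probability over schemes with type 1 error probability at most $\epsilon$.

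Put $R=\tau C$ and $\jmath(x,y)=\log(r_x(y)/P_Y^*(y))$, where $P_Y^*$ is the capacity-achieving output law. Recall that $D(r_x\|P_Y^*)\le C$, with equality on the support of every capacity-achieving input law.

\begin{remark}\label{derand}
Suppose that a mixture of deterministic schemes has error probabilities $(\alpha,\beta)$. By Markov's inequality, one of these schemes has error probabilities at most $(\alpha/(1-1/k),\,k\beta)$. Randomization therefore does not affect the expansions below.
\end{remark}

For a law $p$ on $\U$, let $p_Z$ and $p_B$ be the laws induced through $P_{B|U}$, and let $\E_p$ be the expectation under $pP_{B|U}$. Define
\begin{gather*}
\iota_p(u)=\log\frac{p(u)}{P_U(u)},\qquad \iota_p(z)=\log\frac{p_Z(z)}{P_Z(z)},\qquad \iota_p(b)=\log\frac{p_B(b)}{P_B(b)},\\
\phi_U(p)=\E_p[\iota_p(U)-\iota_p(Z)],\qquad \phi_V(p)=\E_p[\iota_p(B)-\iota_p(Z)].
\end{gather*}
We identify the auxiliary r.v. $W$ with its posterior $P_{U|W}(\cdot|W)$. A test channel is then a probability measure $\mu$ on the simplex with mean $P_U$, and
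\[
I(U;W|Z)=\int\phi_U\,d\mu,\qquad I(V;W|Z)=\int\phi_V\,d\mu .
\]
Let $\M$ be the compact set of measures that attain \eqref{theta}, and let $\K$ be the union of their supports. Our assumptions are as follows.
\begin{enumerate}
\item[(A1)] All entries of $P_{UVZ}$ and $P_{Y|X}$ are positive, and $0<\theta<I(U;V|Z)$.
\item[(A2)] The set $\K$ is finite.
\item[(A3)] For $w,w'\in\K$ and any letters $u,u',x,x',y,y'$, the equality
\begin{equation}
\frac{w(u)w'(u')}{w(u')w'(u)}=\frac{r_x(y)r_{x'}(y')}{r_x(y')r_{x'}(y)} \label{cross}
\end{equation}
holds only if both sides equal $1$.
\end{enumerate}
We call the source-channel pair \textit{regular} if (A1) and (A2) hold, and \textit{unmatched} if (A3) holds.

Under (A1), fix $\gamma\in(0,1)$ with $P(v|u,z)\ge\gamma/|\mathcal V|$ and $P(z|u)\ge\gamma/|\mathcal Z|$. Each of these kernels can be realized by outputting a uniform letter with probability $\gamma$. Hence $\phi_V\le(1-\gamma)\phi_U$, and
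\begin{align}
D_U(p,p')&\triangleq D(p\|p')-D(p_Z\|p'_Z)\ge\gamma D(p\|p')\ge\tfrac\gamma2\|p-p'\|^2, \label{strong}\\
D_V(p,p')&\triangleq D(p_B\|p'_B)-D(p_Z\|p'_Z)\ge0. \notag
\end{align}
The functions $\phi_U,\phi_V$ are continuous and convex. If $p$ is random and $p'$ is a conditional expectation of $p$, then $\E\phi_U(p)-\E\phi_U(p')=\E D_U(p,p')$, and likewise for $\phi_V$ and $D_V$.

\begin{lemma}\label{dual}
Under (A1), there are unique $\lambda\in(0,1)$ and $g:\U\to\mathbb R$ such that, with
\[
e_p(u)\triangleq\E[\iota_p(B)-(1-\lambda)\iota_p(Z)\,|\,U=u]-\lambda\iota_p(u)-g(u),
\]
the following hold.
\begin{enumerate}[(i)]
\item $\E g(U)=\theta-\lambda R$, and $\E_pe_p(U)=\phi_V(p)-\lambda\phi_U(p)-\E_pg(U)\le0$ for all $p$.
\item Every $\mu\in\M$ has $\int\phi_U\,d\mu=R$. Every $w\in\K$ has positive entries and $e_w\equiv0$.
\item $D_V(w,w')=\lambda D_U(w,w')>0$ for distinct $w,w'\in\K$.
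\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The maximum in \eqref{theta} is a concave non-decreasing function of $R$. Let $\lambda$ be a supergradient at $R$. Then $\lambda>0$ because $\theta<I(U;V|Z)$, and $\lambda\le\theta/R\le1-\gamma$.

The upper concave envelope of $\phi=\phi_V-\lambda\phi_U$ equals $\theta-\lambda R$ at the interior point $P_U$. Let $p\mapsto\E_pg(U)$ support it there. This gives (i). It also forces every $\mu\in\M$ to satisfy $\int\phi_U\,d\mu=R$ and to be supported on the contact set $\{p:\phi(p)=\E_pg(U)\}$.

The function $\phi(p)-\lambda H(p)$ is smooth on the closed simplex, while the entropy $H$ has infinite inward slope at the boundary. So contact points are interior. At such a point $w$, stationarity says that $e_w$ is constant, and $\E_we_w(U)=0$ gives (ii). Expanding $\E_w[e_w(U)-e_{w'}(U)]=0$ gives (iii). Since $R>0$, $\K$ has at least two points. Thus (iii) determines $\lambda$, and (ii) determines $g$.
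\end{IEEEproof}

\begin{remark}
Assumption (A2) holds if the optimal $\mu$ is unique, since some optimizer has finite support. Under (A1), it also holds whenever $|\U|=2$: the contact set is then a compact set of zeros of a non-zero analytic function on $(0,1)$. For a fixed source and a fixed $R$ satisfying (A2), assumption (A3) excludes only finitely many algebraic hypersurfaces of channel matrices, with $\tau=R/C$.
\end{remark}

\section{Second-Order Term for the TACI Problem}

Let $\mu\in\M$ and let $P_X$ achieve capacity. Associate with them a centered Gaussian vector $(S,T)$ with covariance
\begin{equation}
\Sigma=\E\Cov\left[\begin{pmatrix}\iota_W(B)-\iota_W(Z)\\ \iota_W(Z)\end{pmatrix}\Bigg|\,U,W\right]
+\begin{pmatrix}0&0\\0&\tau\,\E\Var[\jmath(X,Y)|X]\end{pmatrix}. \label{sigma}
\end{equation}
Let $\mathcal S$ be the compact set of these matrices. They are positive definite under (A1). Indeed, a zero channel variance would give $C=0$, and $\Var S=0$ would give $\theta=0$. Let $G$ be centered Gaussian with variance $\Var g(U)$, possibly zero, and define
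\begin{equation}
\psi(x)=\max_{m\in\mathbb R,\ \Sigma\in\mathcal S}\Pb\big(S-\lambda m+\min\{0,T+m\}\ge x\big),\qquad \Psi(x)=\E\,\psi(x-G). \label{psi}
\end{equation}
The event in \eqref{psi} is a quadrant for $(S,S+T)$. Its probability is positive, strictly decreasing and uniformly Lipschitz in $x$. It tends to zero as $|m|\to\infty$, so the maximum is attained. Moreover,
\begin{equation}
-\lambda m+\min\{0,T+m\}\le\lambda T,\quad\text{with equality only if }T=-m. \label{wedge}
\end{equation}
It follows that $\psi$ and $\Psi$ are continuous and decrease strictly from $1$ to $0$.

\begin{theorem}\label{main}
Under (A1)--(A3), for every $\epsilon\in(0,1)$,
\[
-\log\beta(k,\tau,\epsilon)=k\theta+\sqrt k\,\Psi^{-1}(1-\epsilon)+o(\sqrt k).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ach} for achievability and Appendix \ref{conv} for the converse.
\end{IEEEproof}

The formula reflects who knows what. The observer sees the source fluctuation $G$ and backs off from the rate constraint by $m\sqrt k$ nats, at a cost of $\lambda m\sqrt k$. It sees neither the fluctuation $S$ of the test statistic nor the fluctuation $T$ of the information available for decoding. A shortfall $T+m<0$ is paid for in full, and a surplus is wasted. The converse must show that no encoder can use the surplus or soften the shortfall.

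Call a sequence of deterministic encoders \textit{good} if $I(V^k;Y^n|Z^k)\ge k\theta-o(k)$. Let $q_i$ be the law of $U_i$ given $(Y^n,B_{\setminus i})$, and let $h_j$ be the law of $Y_j$ given $(Y_{\setminus j},B^k)$.

\begin{theorem}\label{rigid}
Assume (A1) and (A2), and consider a good sequence of encoders.
\begin{enumerate}[(i)]
\item There are $\K$-valued functions $w_i$ of $(U^k,Y^n)$ with $\Eb\|q_i-w_i\|^2\to0$.
\item If (A3) holds, the $w_i$ can be taken to be functions of $U^k$ alone, and $\Eb\|h_j-r_{X_j}\|^2\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{post} and \ref{rigproof}.
\end{IEEEproof}

Thus, for a regular unmatched pair, the observer essentially knows the detector's posteriors in advance. Under $H_0$, the detector can in turn recover almost every channel row $r_{X_j}$ without looking at $Y_j$. Without (A3), a Gaussian bound remains.

\begin{theorem}\label{gauss}
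Assume (A1), and suppose that the optimal $\mu$ and the capacity-achieving $P_X$ are unique. Put $\sigma^2=\Var g(U)+\Var(S+\lambda T)$. For every $\epsilon\in(0,1)$,
\[
-\log\beta(k,\tau,\epsilon)\le k\theta+\sqrt k\,\sigma\Phi^{-1}(\epsilon)+o(\sqrt k),
\qquad\text{and}\qquad \Psi^{-1}(1-\epsilon)<\sigma\Phi^{-1}(\epsilon).
\]
\end{theorem}
\begin{IEEEproof}
The first inequality is proved in Appendix \ref{conv}. Since the maximum in \eqref{psi} is attained, \eqref{wedge} gives $\psi(x)<\Pb(S+\lambda T\ge x)$ for every $x$. This implies the second.
\end{IEEEproof}

Together, Theorems \ref{main} and \ref{gauss} settle the binary symmetric case. Let $H_2$ be the binary entropy function, $L(a)=\log\frac{1-a}a$, and $a*b=a(1-b)+b(1-a)$.

\begin{corollary}\label{binary}
Let $U$ be a uniform bit and let $Z$ be absent. Let $P_{V|U}$ and $P_{Y|X}$ be binary symmetric with crossover probabilities $q,\rho\in(0,\frac12)$, and let $0<\tau C<\log2$. Define $d\in(0,\frac12)$ by $H_2(d)=\log2-\tau C$. Let $S$ and $T$ be independent centered Gaussian r.v.'s, and set
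\[
\lambda=\frac{(1-2q)L(d*q)}{L(d)},\qquad \Var S=q(1-q)L(d*q)^2,\qquad \Var T=\tau\rho(1-\rho)L(\rho)^2 .
\]
Then $-\log\beta(k,\tau,\epsilon)=k(\log2-H_2(d*q))+x_\tau\sqrt k+o(\sqrt k)$, where
\begin{enumerate}[(i)]
\item for $\tau\ne1$, $x_\tau$ solves $\max_m\Pb(S-\lambda m+\min\{0,T+m\}\ge x_\tau)=1-\epsilon$;
\item for $\tau=1$, $x_1=\sqrt{\Var(S+\lambda T)}\,\Phi^{-1}(\epsilon)$.
\end{enumerate}
In particular, $\lim_{\tau\to1,\,\tau\neq1}x_\tau<x_1$.
\end{corollary}
\begin{IEEEproof}
The function $a\mapsto H_2(q*H_2^{-1}(a))$ is convex \cite{WZ}. It is analytic and not affine, hence strictly convex. So the only optimal $\mu$ is uniform on $\{(d,1-d),(1-d,d)\}$. This gives $\theta$, $\lambda$ and $\Sigma$, and $g$ is constant by symmetry. Assumption (A3) fails exactly when $d=\rho$, that is, when $\tau=1$. Theorem \ref{main} gives (i).

For $\tau=1$, send $X_i=U_i$. The log-likelihood ratio is then an i.i.d. sum whose terms have mean $\theta$ and variance $(d*q)(1-d*q)L(d*q)^2=\Var(S+\lambda T)$. By the central limit theorem (CLT), a threshold test meets the bound of Theorem \ref{gauss}. Finally, the solution of the equation in (i) is continuous in $\tau$, so the jump follows from the strict inequality in Theorem \ref{gauss}.
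\end{IEEEproof}

\begin{remark}
The exponent \eqref{theta} depends on the channel only through $C$. For regular unmatched pairs, the second-order term needs in addition only the channel variances in \eqref{sigma}, and channel codewords drawn independently of the source codewords attain it. Corollary \ref{binary} shows that this can fail for a matched pair.
\end{remark}

\section{Conclusions}

We have determined the second-order term of the optimal type 2 error probability for TACI over a DMC, with one observer and a regular unmatched source-channel pair. The converse rests on the fact that all encoders attaining the exponent then behave digitally. In the binary symmetric case, uncoded transmission gains a term of order $\sqrt k$ at the single matched bandwidth ratio. General matched pairs, distributions with zeros, and several observers are not covered by our exact expansion.

\appendices

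\section{Achievability for Theorem \ref{main}}\label{ach}

Only (A1) and (A2) are used here. Put
\[
G_k=k^{-1/2}\sum_i\big(g(U_i)-\E g(U)\big),
\]
which is a function of the type $\hat P$ of $U^k$. Fix $x\in\mathbb R$ and $\eta>0$. Choose $c$ so that $\|\hat P-P_U\|\le c/\sqrt k$ with probability at least $1-\eta$, and call such types admissible. On them, $x-G_k$ lies in a bounded interval. By the uniform Lipschitz property, a finite family of triples $(m,\mu,P_X)$ attains $\psi$ within $\eta$ throughout this interval. Assign to each admissible type the best triple of the family.

For each admissible type, there is a joint type $\nu$ on $\operatorname{supp}\mu\times\U$ with marginal $\hat P$ such that $\nu(w,u)=\mu(w)w(u)+O(k^{-1/2})$ and
\begin{equation}
k\sum_{w,u}\nu(w,u)\big(\iota_w(u)-\E[\iota_w(Z)|U=u]\big)=kR-m\sqrt k+O(1). \label{backoff}
\end{equation}
To obtain it, start from $\hat PP_{W|U}$, add an $O(k^{-1/2})$ multiple of $\mu(w)(w(u)-P_U(u))$, and round. This direction has zero $U$-marginal, and the sum in \eqref{backoff} takes on it the value $R+\int D_U(P_U,w)\,d\mu(w)>0$.

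\textbf{Encoding:} For each admissible type, draw
\[
M=\Big\lceil k^{|\K||\U|+1}\exp\Big(k\sum_{w,u}\nu(w,u)\iota_w(u)\Big)\Big\rceil
\]
independent pairs $(w^k(l),x^n(l))$ from $\mu^k\times P_X^n$. The observer finds the first $l$ in the codebook of its type for which $(w^k(l),U^k)$ has type $\nu$, and sends $x^n(l)$. If there is none, or the type is not admissible, it sends a fixed word. We have $D(\nu\|\mu\times\hat P)=\sum\nu(w,u)\iota_w(u)+O(1/k)$. Each $l$ qualifies with probability at least $(k+1)^{-|\K||\U|}e^{-kD(\nu\|\mu\times\hat P)}$, so the search fails with probability $o(1)$.

\textbf{Decoding:} Let $a=k\theta+x\sqrt k$. The detector accepts $H_0$ if some pair in some codebook satisfies both
\begin{equation}
\sum_i\big[\iota_{w_i(l)}(B_i)-\iota_{w_i(l)}(Z_i)\big]\ge a,\qquad
\sum_i\iota_{w_i(l)}(B_i)+\sum_j\jmath(x_j(l),Y_j)-\log M\ge a. \label{tests}
\end{equation}

\textbf{Type 2 error:} Under $H_1$, given everything else, $V^k$ has law $\prod_iP_{V|Z}(\cdot|Z_i)$. For the transmitted pair, the exponential of the first sum therefore has mean one. This pair passes with probability at most $e^{-a}$.

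On the event that a given pair is not transmitted, its channel word is independent of the other r.v.'s in \eqref{tests}, and $\exp\sum_j\jmath(x_j(l),Y_j)$ averages to one. Also $\E\exp\sum_i\iota_{w_i(l)}(B_i)=1$, since $\mu$ has mean $P_U$. So the probability that this pair is not transmitted and passes is at most $e^{-a}/M$. The type 2 error probability is thus at most $(1+(k+1)^{|\U|})e^{-a}$.

\textbf{Type 1 error:} Condition on $U^k$ and the selected source word. By $e_w\equiv0$ and \eqref{backoff}, the first statistic in \eqref{tests} has mean $k\theta+\sqrt k(G_k-\lambda m)+O(1)$. The second minus the first has mean $m\sqrt k+O(\log k)$. These two quantities are sums of independent bounded terms, with covariance $k(\Sigma+o(1))$. By the CLT, $H_0$ is accepted with probability at least $\Psi(x)-2\eta-o(1)$.

For $x<\Psi^{-1}(1-\epsilon)$ and small $\eta$, we have $\Psi(x)-2\eta>1-\epsilon$. Remark \ref{derand} completes the proof.

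\section{Posteriors of Good Encoders}\label{post}

Assume (A1) and (A2), and fix a good sequence of encoders. Give each source index $i$ a mark $t_i$ and each channel index $j$ a mark $s_j$. The marks are uniform on $[0,1]$ and independent of each other and of everything else. All conditional laws below are also conditioned on the marks. Let $\A_t=\{i:t_i\le t\}$ and $\J_s=\{j:s_j\le s\}$. For any set function $F$,
\begin{equation}
\frac{d}{ds}\E F(\J_s)=\sum_j\E\big[F(\J_s\cup\{j\})-F(\J_s\setminus\{j\})\big], \label{russo}
\end{equation}
and the same holds for $\A_t$.

Fix $\kappa\in(0,\frac12)$. Let $\Ec$ and $\Ec'$ be independent hidden sets, independent of $(U^k,Z^k,Y^n)$, that contain each source index independently with probabilities $1-\gamma$ and $1-\kappa$. Realize $V_i$ as a uniform letter for $i\notin\Ec$, and through a kernel from $(U_i,Z_i)$ for $i\in\Ec$. Let $\tilde U_i=U_i$ for $i\in\Ec'$, and let $\tilde U_i$ be uniform otherwise. Consider the observation
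\[
\mathcal O(t,s)=(B^k,\ \tilde U_{\A_t},\ Y_{\J_s}).
\]
Let $\pi_i(t,s)$ be the law of $U_i$ given $\mathcal O(t,s)$ with $B_i$ and $\tilde U_i$ omitted. Let $h_j(t,s)$ be the law of $Y_j$ given $\mathcal O(t,s)$ with $Y_j$ omitted. Thus $q_i=\pi_i(0,1)$ and $h_j=h_j(0,1)$.

The symbol $\lesssim$ hides a constant that depends only on the source, the channel, $\tau$ and $\kappa$. We write $\lesssim_0$ when the constant does not depend on $\kappa$.

\begin{lemma}\label{fields}
The following hold.
\begin{enumerate}[(i)]
\item $I(U^k;Y^n|Z^k)/k\to R$.
\item There are positive $\eta_k\to0$ with the following property. For every $s_0\in[0,1]$ there are $\K$-valued functions $\hat W_i$ of $\pi_i(0,s_0)$ such that
\[
\Eb\|\pi_i(t,s)-\hat W_i\|\lesssim1-s_0+\eta_k\quad\text{for all }t\in[0,1],\ s\ge s_0.
\]
\item After a suitable permutation of the source indices, the law $p_i$ of $U_i$ given $(Y^n,U^{i-1},Z_{i+1}^k)$ satisfies $\Eb\|p_i-q_i\|\to0$.
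\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For an index set $\A$, let $\pi_i^U[\A]$ be the law of $U_i$ given $(Y^n,Z_{\setminus i},U_{\A\setminus i})$. Define $\pi_i^V[\A]$ in the same way, with $V_{\A\setminus i}$ in place of $U_{\A\setminus i}$. The functions
\[
a_0(t)=\Eb\phi_V(\pi_i^V[\A_t]),\qquad a(t)=\Eb\phi_V(\pi_i^U[\A_t]),\qquad c(t)=\Eb\phi_U(\pi_i^U[\A_t])
\]
are uniformly bounded, and non-decreasing by convexity. The chain rule, in the order of the marks, gives
\[
k\int_0^1a_0=I(V^k;Y^n|Z^k),\qquad k\int_0^1c=I(U^k;Y^n|Z^k)\le kR.
\]
Since $\pi_i^V[\A_t]$ is a conditional expectation of $\pi_i^U[\A_t\cap\Ec]$, we have $a_0(t)\le a((1-\gamma)t)$. Lemma \ref{dual}(i) gives $a(t)\le\theta+\lambda(c(t)-R)$. Hence
\[
\theta-o(1)\le\int_0^1a((1-\gamma)t)\,dt\le\int_0^1a\le\theta+\lambda\Big(\int_0^1c-R\Big)\le\theta,
\]
which proves (i).

Every pointwise subsequential limit of $a$ is monotone and takes the same value at $t$ and $(1-\gamma)t$ for almost every $t$. It is therefore constant on $(0,1)$. By Helly's selection theorem, $a(t)\to\theta$ for all $t\in(0,1)$. Then $\liminf c(t)\ge R$, and monotonicity together with (i) gives $c(t)\to R$ on $(0,1)$.

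Two consequences follow for fixed $t,t'\in(0,1)$. First, with $i$ uniform, every weak limit of the law of $\pi_i^U[\A_t]$ lies in $\M$. So the mean distance of $\pi_i^U[\A_t]$ from $\K$ tends to zero. Second, \eqref{strong} gives $\Eb\|\pi_i^U[\A_t]-\pi_i^U[\A_{t'}]\|^2\to0$.

Put $\pi_i^*=\pi_i^U[\Ec\cup\Ec']$. The set $\Ec\cup\Ec'$ has density $1-\gamma\kappa<1$. Hence $\Eb\phi_V(\pi_i^*)\to\theta$ and $\Eb\|\pi_i^*-W_i^*\|\to0$, where $W_i^*$ is a point of $\K$ nearest to $\pi_i^*$. Each $\pi_i(t,s)$ is the conditional expectation of $\pi_i^*$ given the observations that define $\pi_i(t,s)$. By the chain rule and convexity,
\[
\Eb\phi_V(\pi_i(0,s_0))\ge\tfrac1kI(V^k;Y_{\J_{s_0}}|Z^k,\J_{s_0})\ge\theta-o(1)-\tau(1-s_0)\log|\mathcal Y|.
\]
Thus $\Eb D_V(\pi_i^*,\pi_i(0,s_0))\lesssim1-s_0+o(1)$, uniformly in $s_0$.

The map $p\mapsto(p_B(v,z)/p_Z(z))_{v,z}$ is Lipschitz, and it is injective on the finite set $\K$ by Lemma \ref{dual}(iii). By Pinsker's inequality, the squared distance between the images of $p$ and $p'$ is $\lesssim D_V(p,p')$. Let $\hat W_i\in\K$ have the image nearest to that of $\pi_i(0,s_0)$. By Markov's inequality, $\hat W_i\ne W_i^*$ with average probability $\lesssim1-s_0+o(1)$. So $\Eb\|\pi_i^*-\hat W_i\|\lesssim1-s_0+o(1)$, and Jensen's inequality gives (ii). Taking $s_0=1$ also gives $\Eb\|q_i-\pi_i^*\|\to0$.

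Finally, fix $t\in(0,1)$. By the second consequence above, both $\pi_i^U[\A_t]$ and $\pi_i^*$ are within $o(1)$ of $\pi_i^U[\A_t\cup\Ec\cup\Ec']$ in mean. In the order of the marks, $p_i=\pi_i^U[\A_{t_i}]$, because $Z^{i-1}$ is redundant given $U^{i-1}$. By dominated convergence, (iii) holds on average over the order, and so for some fixed order.
\end{IEEEproof}

\section{Proof of Theorem \ref{rigid}}\label{rigproof}

The idea is to reveal the $\tilde U_i$ one at a time and follow the law of $Y_j$. This law ends near a channel row, and its last large jump would force an equality in \eqref{cross}. Steps 1--3 show that all other movements are negligible.

Fix $\zeta>0$ smaller than a quarter of the least distance between points of $\K$. The constants in $\lesssim$ do not depend on $\zeta$. All $o(\cdot)$ terms refer to $k\to\infty$ with $\kappa$ and $\zeta$ fixed.

\textbf{Step 1: Choice of $s$.} Let
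\[
f(p)=\sum_{w\in\K}\zeta\sqrt{\zeta^2+\|p-w\|^2}.
\]
This function is convex and $|\K|\zeta$-Lipschitz. Within distance $\zeta$ of $\K$, its Hessian is at least $2^{-3/2}$ times the identity. The polynomials
\[
F_1(s)=\int_0^1\Eb\|h_j(t,s)\|^2dt,\qquad F_2(s)=\int_0^1\Eb f(\pi_i(t,s))\,dt
\]
are non-decreasing on $[0,1]$, and $0\le F_1\le1$. The number of powers of two in $[\eta_k,\sqrt{\eta_k}]$ tends to infinity. Hence one of them, $\delta$, satisfies $F_1(1-\delta)-F_1(1-2\delta)=o(1)$. Lemma \ref{fields}(ii) with $s_0=1-2\delta$ gives
\begin{equation}
\Eb\|\pi_i(t,s)-\hat W_i\|\lesssim\delta\quad\text{for all }t\text{ and all }s\ge1-2\delta. \label{near}
\end{equation}
So $F_2(1-\delta)-F_2(1-2\delta)\lesssim\zeta\delta$. By Markov's inequality, some $s\in[1-2\delta,1-\delta]$ satisfies
\begin{equation}
F_1'(s)=o(1/\delta),\qquad F_2'(s)\lesssim\zeta. \label{derivs}
\end{equation}
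We fix this $s$ and drop it from the notation. In the rest of this appendix, sums over $j$ run over $\J=\J_s$ unless other limits are shown.

\textbf{Step 2: Covariance bounds.} For $j\in\J$, let $\pi_i^{j,y}(t)$ be the value of $\pi_i(t)$ when $Y_j$ is replaced by $y$. Put
\[
d_{ij}(t)=\max_{y,y'}\|\pi_i^{j,y}(t)-\pi_i^{j,y'}(t)\|.
\]
The paths $\pi_i^{j,y}(\cdot)$ do not depend on $Y_j$, $\tilde U_i$ or $t_i$.

Let $\chi_i$ be the indicator vector of $U_i$, and let $\xi_j=(r_{X_j}(y)/r_{X_j}(Y_j))_y$. Write the covariance matrix of $((\chi_i)_i,(\xi_j)_{j\in\J})$ given $\mathcal O(t)$ as
\[
\begin{pmatrix}\mathsf A&\mathsf M\\ \mathsf M^\top&\mathsf H\end{pmatrix},
\]
and let $\mathsf A^\circ$ be $\mathsf A$ without its diagonal blocks.

Reweighting a law by a positive function $\omega$ changes the mean of $\chi_i$ by $\Cov(\chi_i,\omega)/\E\omega$. Replacing $Y_j$ by $y$ reweights the posterior of $U^k$ by $\xi_j(y)$. Also, $\pi_i$ is obtained from the posterior of $U_i$ by dividing out the likelihood of $B_i$, and that of $\tilde U_i$ if it is observed. This operation is Lipschitz. Therefore
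\begin{equation}
d_{ij}\lesssim\|\mathsf M_{ij}\|,\qquad\text{and}\qquad d_{ij}\lesssim_0\|\mathsf M_{ij}\|\ \text{ if }t_i>t. \label{dM}
\end{equation}
In the same way, changing $B_{i'}$ with $i'\ne i$ changes $\pi_i$ by $\lesssim\|\mathsf A_{ii'}\|$.

We claim that
\begin{equation}
\int_0^1\E\|\mathsf A^\circ\|^2dt\lesssim\delta k,\qquad \int_0^1\E\|\mathsf H\|^2dt=o(k/\delta). \label{frob}
\end{equation}
For a joint law $\nu$ of two letters, let $\operatorname{dep}(\nu)$ be its largest $2\times2$ minor in absolute value. Up to constants, this equals the distance of $\nu$ from the product of its marginals. It changes by a bounded factor when $\nu$ is reweighted by a function of one letter that is bounded above and away from zero.

Consequently, adding $\tilde U_{i'}$ to the observations changes $\pi_i$ by a mean square $\gtrsim\E\|\mathsf A_{ii'}\|^2$. By \eqref{russo} in the variable $t$, the first integral in \eqref{frob} is $\lesssim\sum_i\E\|\pi_i(1)-\pi_i(0)\|^2$. This is $\lesssim\delta k$ by \eqref{near}.

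For $j\ne j'$, let $\nu$ be the law of $(Y_j,Y_{j'})$ given the other observations. Its entries are bounded away from zero, and Bayes' rule gives
\[
\mathsf H_{jj'}(y,y')=\frac{\nu(y,y')\nu(Y_j,Y_{j'})-\nu(y,Y_{j'})\nu(Y_j,y')}{\nu(Y_j,Y_{j'})^2}.
\]
Adding $Y_{j'}$ changes $h_j(t)$ by a mean square $\gtrsim\E\operatorname{dep}(\nu)^2$. By \eqref{russo}, the off-diagonal blocks contribute $\lesssim nF_1'(s)$ to the second integral. The diagonal blocks contribute $O(n)$. Since $\delta\to0$, \eqref{derivs} gives \eqref{frob}.

Positive semidefiniteness implies $\mathsf M=\mathsf A^{1/2}\Theta\mathsf H^{1/2}$ for some $\Theta$ of operator norm at most one. So $\|\mathsf M\|^2=\tr(\mathsf A\Theta\mathsf H\Theta^\top)$. Each diagonal block of $\mathsf A$ has norm at most one, and hence
\begin{equation}
\|\mathsf M\|^2\le\tr\mathsf H+\|\mathsf A^\circ\|\,\|\mathsf H\|. \label{gram1}
\end{equation}
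The same identity, applied to a principal submatrix, gives for every set $\mathcal D$ of source indices
\begin{equation}
\sum_{i\in\mathcal D}\sum_j\|\mathsf M_{ij}\|^2\le\big(|\mathcal D|+\|\mathsf A^\circ\|^2\big)^{1/2}\|\mathsf H\|. \label{gram2}
\end{equation}
By \eqref{frob} and the Cauchy--Schwarz inequality, $\int_0^1\E[\|\mathsf A^\circ\|\|\mathsf H\|]\,dt=o(k)$.

\textbf{Step 3: Negligible pairs.} Call a path \textit{stable} if it stays within $\zeta$ of one point of $\K$ for all $t\in[0,1]$. Call a pair $(i,j)$
\begin{itemize}
\item \textit{stable} if the path $\pi_i^{j,y}(\cdot)$ is stable for every $y$;
\item \textit{quiet at $t$} if all the $\pi_i^{j,y}(t)$ are within $\zeta$ of the same point of $\K$;
\item \textit{active at $t$} if all the $\pi_i^{j,y}(t)$ are within $\zeta$ of $\K$, but the pair is not quiet at $t$.
\end{itemize}
A stable pair is either always quiet or always active. An active pair has $d_{ij}\gtrsim1$.

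Let $\mathcal D$ be the set of $i$ for which the actual path $\pi_i(\cdot)$ is not stable. Given the marks, this path is a martingale, and $\hat W_i$ is known at time zero. Doob's inequality and \eqref{near} give $\E|\mathcal D|\lesssim\delta k/\zeta$. By \eqref{dM}, \eqref{frob} and \eqref{gram2},
\[
\int_0^1\E\sum_{i\in\mathcal D}\sum_jd_{ij}^2\,dt\lesssim\sqrt{(\delta k/\zeta)\cdot o(k/\delta)}=o(k).
\]
Given all other r.v.'s, $Y_j$ takes each value $y$ with probability bounded away from zero, and then $\pi_i^{j,y}$ is the actual path. Neither this path nor $d_{ij}$ depends on $Y_j$. Therefore
\begin{equation}
\int_0^1\E\sum_{i,j}d_{ij}(t)^2\,\ind\{(i,j)\text{ is not stable}\}\,dt=o(k). \label{unstable}
\end{equation}

When $Y_j$ is omitted, $\pi_i$ becomes an average of the $\pi_i^{j,y}$ with weights bounded away from zero. For a quiet pair, the corresponding Jensen gap of $f$ is $\gtrsim d_{ij}^2$, and for other pairs it is non-negative. By \eqref{russo} and \eqref{derivs},
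\begin{equation}
\int_0^1\E\sum_{i,j}d_{ij}(t)^2\,\ind\{(i,j)\text{ is quiet at }t\}\,dt\lesssim\zeta k. \label{quiet}
\end{equation}

\textbf{Step 4: The last active jump.} In this step we assume (A3). By \eqref{unstable}, there is a deterministic $t_0\in[0,\zeta]$ at which the expected number of pairs that are active but not stable is $o(k)$. Put
\[
\mathcal N_j=\{i:\ t_i>t_0,\ (i,j)\text{ is active at }t_0\},\qquad
\sigma_j=\max\big(\{t_0\}\cup\{t_i:i\in\mathcal N_j\}\big).
\]
Given the marks, $h_j(t)$ is a martingale for the observations other than $Y_j$, and $\sigma_j$ is known at time $t_0$. At time $t_i$, the entry $h_j(y)$ is multiplied by $\ell_y(\tilde U_i)$ and the vector is normalized, where
\begin{equation}
\ell_y(u)=\frac\kappa{|\U|}+(1-\kappa)\frac{\pi_i^{j,y}(u)P(B_i|u)}{\sum_{u'}\pi_i^{j,y}(u')P(B_i|u')}. \label{update}
\end{equation}
The size of this jump is thus $\lesssim d_{ij}(t_i)$.

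We sum the squared jumps and integrate over the marks $t_i$. The jumps before $t_0$ are bounded by \eqref{dM} and \eqref{gram1}, since $\tr\mathsf H\lesssim n$. A jump after $\sigma_j$ comes from a pair that is not active at $t_0$. Such a pair is not stable or is always quiet, so \eqref{unstable} and \eqref{quiet} apply. By orthogonality of martingale increments,
\begin{equation}
\frac1n\E\sum_j\Big(\|h_j(t_0)-h_j(0)\|^2+\|h_j(1)-h_j(\sigma_j)\|^2\Big)\lesssim\zeta+o(1). \label{drift}
\end{equation}

Next consider $\sum_{j=1}^nI(X_j;Y_j|B^k,\tilde U^k,Y_{\J_{s'}\setminus j},\J_{s'})$. It is non-increasing in $s'$. By the chain rule, its integral over $[0,1]$ is $I(X^n;Y^n|B^k,\tilde U^k)\le kH(U|\tilde U)$. Since $s\ge\frac12$ for large $k$, Pinsker's inequality gives $\frac1n\E\sum_j\|h_j(1)-r_{X_j}\|^2\lesssim_0H(U|\tilde U)$. Let $\Delta$ be the sum of $H(U|\tilde U)$ and the left side of \eqref{drift}. Then
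\begin{equation}
\frac1n\E\sum_j\|h_j(\sigma_j)-r_{X_j}\|^2\lesssim_0\Delta, \label{land}
\end{equation}
and $\Delta\to0$ if we let $k\to\infty$, then $\zeta\to0$, and then $\kappa\to0$.

Let $\mathcal G_j$ be the event that $\mathcal N_j\ne\emptyset$ and that, for the index $i$ with $t_i=\sigma_j$, the pair $(i,j)$ is active at $\sigma_j$. This event is determined before $\tilde U_i$ is revealed. On it, there are $y,y'$ for which $\pi_i^{j,y}$ and $\pi_i^{j,y'}$ are within $\zeta$ of distinct points $w,w'\in\K$. Choose $u,u'$ for which the left side of \eqref{cross} differs from $1$. Let $h^u$ be the value that $h_j(\sigma_j)$ takes if $\tilde U_i=u$. By \eqref{update},
\[
\frac{h^u(y)h^{u'}(y')}{h^u(y')h^{u'}(y)}=\frac{\ell_y(u)\ell_{y'}(u')}{\ell_{y'}(u)\ell_y(u')}=\frac{w(u)w'(u')}{w(u')w'(u)}+O(\kappa+\zeta)
\]
for small $\kappa$ and $\zeta$, with a constant independent of both.

By (A3), the fraction on the right is not a cross-ratio of the channel, and both sets of cross-ratios are finite. So there is $c_0>0$, independent of small $\kappa$ and $\zeta$, such that $h^u$ or $h^{u'}$ is at distance at least $c_0$ from every row $r_x$. The points of $\K$ are positive. After decreasing $c_0$, \eqref{update} therefore shows that every value of $\tilde U_i$ has conditional probability at least $c_0$ on $\mathcal G_j$. Hence, given the marks,
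\[
c_0^3\,\Pb(\mathcal G_j)\le\E\|h_j(\sigma_j)-r_{X_j}\|^2 .
\]

If $\mathcal N_j\ne\emptyset$ and $\mathcal G_j$ fails, then some pair $(i,j)$ is active at $t_0$ and not stable. By \eqref{land} and the choice of $t_0$, the expected fraction of $j$ with $\mathcal N_j\ne\emptyset$ is $\lesssim_0\Delta+o(1)$. For the other $j$, we have $\sigma_j=t_0$. The indices outside $\J$ form an expected fraction $o(1)$. So \eqref{drift} and \eqref{land} give
\begin{equation}
\Eb\|h_j(0)-r_{X_j}\|^2\lesssim_0\Delta+o(1). \label{decode}
\end{equation}
Both $h_j(0)=h_j(0,s)$ and $h_j(0,1)$ are conditional expectations of $r_{X_j}$, the second given more observations. Thus \eqref{decode} also holds for $h_j(0,1)$, which does not involve $\kappa$ or $\zeta$. This proves the last assertion of part (ii).

\textbf{Step 5: The functions $w_i$.} Given $U^k$, $\tilde U^k$ and the marks, the r.v.'s $B_{i'}$ and $Y_j$ are independent, and their laws depend only on $U^k$. Apply the Efron--Stein inequality to $\pi_i(t)$, with the bounds on its changes from Step 2. Since $\Eb\|q_i-\pi_i(t)\|^2\lesssim\delta$ by \eqref{near}, averaging over $t\in[0,\frac12]$ and using \eqref{frob} gives
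\[
\Eb\Var(q_i|U^k,Y^n)=o(1),\qquad
\Eb\Var(q_i|U^k)\lesssim_0\frac1k\int_0^{1/2}\E\sum_{i,j}d_{ij}^2\,dt+o(1).
\]
By \eqref{near}, the mean distance of $q_i$ from $\K$ tends to zero. Part (i) follows, without (A3), by rounding $\E[q_i|U^k,Y^n]$ to $\K$.

Now assume (A3). For $t\le\frac12$, the event $t_i>t$ has probability at least $\frac12$ and is independent of $d_{ij}(t)$. By \eqref{dM} and \eqref{gram1}, the last integral is $\lesssim_0\int_0^{1/2}\E\tr\mathsf H\,dt+o(k)$. Replacing $r_{X_j}$ by $h_j(0)$ in the definition of $\xi_j$ gives a function of $\mathcal O(t)$. So \eqref{decode} yields $\E\tr\mathsf H\lesssim_0k(\Delta+o(1))$. Hence $\Eb\Var(q_i|U^k)\to0$, and rounding $\E[q_i|U^k]$ to $\K$ completes the proof of (ii).

\section{Converses for Theorems \ref{main} and \ref{gauss}}\label{conv}

\textbf{Step 1: Reduction to good encoders.} The log-likelihood ratio at the detector is
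\[
\Lambda=\log\frac{P(V^k|Y^n,Z^k)}{P(V^k|Z^k)}=\log\frac{P(Y^n|B^k)}{P(Y^n|Z^k)}.
\]
A test with error probabilities $(\alpha,\beta)$ satisfies, for every real $a$,
\begin{equation}
1-\alpha\le\Pb(\Lambda\ge a)+e^a\beta. \label{np}
\end{equation}
By Remark \ref{derand} and the continuity of $\Psi$, the converse for Theorem \ref{main} follows once we show, for deterministic encoders and all $x$, that
\begin{equation}
\limsup_k\Pb(\Lambda\ge k\theta+x\sqrt k)\le\Psi(x). \label{goal}
\end{equation}
For Theorem \ref{gauss}, we need the same bound with $1-\Phi(x/\sigma)$ on the right.

By (A1), $|\Lambda|=O(k)$, and changing one $Y_j$ or $B_i$ changes $\Lambda$ by $O(1)$. So $\Lambda=\E[\Lambda|U^k]+O_P(\sqrt k)$. Let $F=\ind\{\E[\Lambda|U^k]\ge k\theta-k^{2/3}\}$. The event $F=0$ contributes $o(1)$ to \eqref{goal}. By Appendix \ref{ach}, \eqref{np} and a diagonal argument, some reference encoders have $\Lambda\ge k\theta-o_P(k)$. Form a new encoder that uses the given one when $F=1$ and the reference one when $F=0$.

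For any encoder, replacing $P(V^k|Y^n,Z^k)$ by $P(V^k|Y^n,Z^k,F)$ changes $\Lambda$ by
\[
\log P(F|Y^n,B^k)-\log P(F|Y^n,Z^k)=O_P(1),
\]
because $F$ is binary. After this replacement, the statistic of the new encoder coincides with that of the given encoder on $F=1$, and with that of the reference encoder on $F=0$. So the new $\Lambda$ is at least $k\theta-o_P(k)$, and the new sequence is good. On $F=1$, it differs from the old $\Lambda$ by $O_P(1)$.

It therefore suffices to treat good sequences. We order the source indices as in Lemma \ref{fields}(iii), and take $w_i$ from Theorem \ref{rigid}, using part (ii) when (A3) holds. Then $\Eb\|p_i-w_i\|^2\to0$.

\textbf{Step 2: A variance bound.} The posterior $p_i$ depends on the past of $U^k$ and the future of $Z^k$. We handle this by a forward-backward martingale decomposition, in the spirit of \cite{LZ}.

\begin{lemma}\label{fb}
If $f_p:\U\to\mathbb R$ satisfies $\E_pf_p(U)=0$ for every $p$, then
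\[
\E\Big(\sum_if_{p_i}(U_i)\Big)^2\le4\gamma^{-2}\sum_i\E f_{p_i}(U_i)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi_p$ be the Markov kernel that draws $Z$ given $U$ and then redraws $U$ given $Z$, under $pP_{Z|U}$. It is reversible for $p$, and its rows share a common component of mass $\gamma$. Its eigenvalues on mean-zero functions are thus at most $1-\gamma$. So $f_p=a_p-\Pi_pa_p$ for some $a_p$ with $\E_pa_p^2\le\gamma^{-2}\E_pf_p^2$. With $b_p(z)=\E_p[a_p(U)|Z=z]$, we have
\[
f_{p_i}(U_i)=\big[a_{p_i}(U_i)-b_{p_i}(Z_i)\big]+\big[b_{p_i}(Z_i)-(\Pi_{p_i}a_{p_i})(U_i)\big].
\]
The first brackets are martingale differences for $\sigma(Y^n,Z^k,U^i)$ as $i$ increases. The second are martingale differences for $\sigma(Y^n,U^k,Z_i^k)$ as $i$ decreases. Each bracket has second moment at most $\E a_{p_i}(U_i)^2$.
\end{IEEEproof}

\textbf{Step 3: Two inequalities.} Let $\bar\iota_p(B_i)=\iota_p(B_i)-\sum_bP(b|U_i)\iota_p(b)$, and define $\bar\iota_p(Z_i)$ similarly. With $G_k$ as in Appendix \ref{ach}, put
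\begin{gather*}
N_k=\frac1{\sqrt k}\sum_{j=1}^n\big[\jmath(X_j,Y_j)-D(r_{X_j}\|P_Y^*)\big],\\
S_k=\frac1{\sqrt k}\sum_i\big[\bar\iota_{w_i}(B_i)-\bar\iota_{w_i}(Z_i)\big],\qquad
T_k=N_k+\frac1{\sqrt k}\sum_i\bar\iota_{w_i}(Z_i).
\end{gather*}
By Bayes' rule and the chain rule,
\[
\Xi\triangleq\log\frac{P(Y^n|X^n)}{P(Y^n|Z^k)}=\log\frac{P(U^k|Y^n,Z^k)}{P(U^k|Z^k)}=\sum_i\big[\iota_{p_i}(U_i)-\iota_{p_i}(Z_i)\big].
\]
The ratio $\prod_jP_Y^*(Y_j)/P(Y^n|Z^k)$ has mean one. By Markov's inequality,
\begin{equation}
\Xi\le kR+\sqrt k\,N_k+o_P(\sqrt k). \label{one}
\end{equation}
Likewise, $\prod_iP(V_i|Y^n,Z^k,V^{i-1})/P(V_i|Y^n,Z^k,U^{i-1},V^{i-1})$ has mean one. This gives
\begin{equation}
\Lambda\le\sum_i\big[\iota_{p_i}(B_i)-\iota_{p_i}(Z_i)\big]+o_P(\sqrt k), \label{pred}
\end{equation}
and so
\[
\Lambda-\lambda\Xi\le\sum_ig(U_i)+\sum_ie_{p_i}(U_i)+\sum_i\big[\bar\iota_{p_i}(B_i)-(1-\lambda)\bar\iota_{p_i}(Z_i)\big]+o_P(\sqrt k).
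\]

By Lemma \ref{dual}(i), $e_p\le f_p\triangleq e_p-\E_pe_p(U)$. The function $p\mapsto\E_pf_p^2$ is continuous on the closed simplex and vanishes on $\K$. By Lemma \ref{fb}, the second sum is therefore at most $o_P(\sqrt k)$.

In the third sum, replace $p_i$ by $w_i$. Given $(U^k,Y^n)$, the errors are martingale differences for $\sigma(B_i^k)$ as $i$ decreases, and each is $O(\|p_i-w_i\|)$. Their sum is $o_P(\sqrt k)$. Hence
\begin{equation}
\Lambda-\lambda\Xi\le k(\theta-\lambda R)+\sqrt k\,\big(G_k+S_k+\lambda(T_k-N_k)\big)+o_P(\sqrt k). \label{two}
\end{equation}

\textbf{Step 4: The empirical laws are optimal.} Let $\hat\mu$ be the empirical law of $w_1,\dots,w_k$. Apply Lemma \ref{fb} to the functions
\[
u'\mapsto\ind\{p\text{ rounds to }w\}\big(\ind\{u'=u\}-p(u)\big),\qquad w\in\K,\ u\in\U .
\]
It shows that the joint type of $(w_i,U_i)_{i\le k}$ is $\hat\mu(w)w(u)+o_P(1)$. In particular, $\hat\mu$ has mean $P_U+o_P(1)$.

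Each term of $\Xi$ equals $\phi_U(p_i)-\bar\iota_{p_i}(Z_i)$ plus a term as in Lemma \ref{fb} with bounded second moment. So $\Xi/k=\int\phi_U\,d\hat\mu+o_P(1)$. Now $\Xi/k$ is bounded, is at most $R+o_P(1)$ by \eqref{one}, and has mean tending to $R$ by Lemma \ref{fields}(i). Thus $\int\phi_U\,d\hat\mu\to R$ in probability. Lemma \ref{dual} then gives $\int\phi_V\,d\hat\mu\to\theta$. By compactness, the distance of $\hat\mu$ from $\M$ is $o_P(1)$.

If $\hat P_X$ is the type of $X^n$, then
\[
nC-o(n)\le I(U^k;Y^n|Z^k)\le I(X^n;Y^n)\le|\mathcal X|\log(n+1)+n\,\E I(\hat P_X,P_{Y|X}).
\]
So $\hat P_X$ is within $o_P(1)$ of the set of capacity-achieving laws.

\textbf{Step 5: Proof of Theorem \ref{gauss}.} Adding $\lambda$ times \eqref{one} to \eqref{two} gives
\[
\Lambda\le k\theta+\sqrt k\,(G_k+S_k+\lambda T_k)+o_P(\sqrt k).
\]
Apply the CLT to $S_k+\lambda(T_k-N_k)$ given $(U^k,Y^n)$, then to $N_k$ given $U^k$, and then to $G_k$. By Step 4 and uniqueness, the conditional variances have deterministic limits. So $G_k+S_k+\lambda T_k$ is asymptotically centered normal with variance $\sigma^2$, as required.

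\textbf{Step 6: Proof of \eqref{goal} under (A3).} The $w_i$ are now functions of $U^k$. Consider
\[
\Gamma\triangleq\Xi-\Lambda+\sum_i\bar\iota_{w_i}(B_i)=\log\frac{P(Y^n|X^n)}{P(Y^n|B^k)}+\sum_i\bar\iota_{w_i}(B_i).
\]
Given $U^k$, the r.v. $Y_j$ enters $\Gamma$ only through the term $\log(r_{X_j}(Y_j)/h_j(Y_j))$. Since $P(Y^n|B^k)=P(Y^n|B_{\setminus i})\exp\iota_{q_i}(B_i)$, the r.v. $B_i$ enters only through the term $\iota_{w_i}(B_i)-\iota_{q_i}(B_i)$. By (A1), the Efron--Stein inequality and Theorem \ref{rigid}(ii),
\[
\E\Var(\Gamma|U^k)=O\big(n\,\Eb\|h_j-r_{X_j}\|^2+k\,\Eb\|q_i-w_i\|^2\big)=o(k).
\]
Define $m=m(U^k)$ by $\E[\Gamma|U^k]=k(R-\theta)-\sqrt k\,(G_k+(1-\lambda)m)$. Then
\[
\Xi=\Lambda+k(R-\theta)-\sqrt k\,\big(G_k+(1-\lambda)m+S_k+T_k-N_k\big)+o_P(\sqrt k).
\]
Substitute this into \eqref{one} and into \eqref{two}, dividing by $1-\lambda$ in the second case. The two resulting bounds combine to
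\[
\frac{\Lambda-k\theta}{\sqrt k}\le G_k+S_k-\lambda m+\min\{0,T_k+m\}+o_P(1).
\]

Given $U^k$, both $G_k$ and $m$ are fixed, and $(S_k,T_k)$ is a normalized sum of independent, bounded, centered vectors. By Step 4, its conditional covariance is within $o_P(1)$ of $\mathcal S$. As $\mathcal S$ is a compact set of positive definite matrices, the CLT holds uniformly over the quadrants in \eqref{psi}. For every $x'<x$, we obtain
\[
\Pb(\Lambda\ge k\theta+x\sqrt k)\le\E\,\psi(x'-G_k)+o(1)=\Psi(x')+o(1).
\]
Letting $x'\uparrow x$ proves \eqref{goal}, and with it Theorem \ref{main}.

\end{document}
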